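\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\def\NN{\mathbb{N}}
\def\ZZ{\mathbb{Z}}
\def\QQ{\mathbb{Q}}
\def\KK{\mathbb{K}}
\def\cV{\mathcal{V}}
\def\cR{\mathcal{R}}
\def\Add{\mathsf{Add}}
\def\Loop{\mathsf{Loop}}
\def\Test{\mathsf{Test}}
\newcommand{\pf}[1]{\par\medskip\noindent\textit{Proof of #1.}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\def\eop{\hfill$\Box$\par}

\begin{document}

\title{Finite-memory strategies for constrained optimal impulse control:\\ undecidability in the discounted model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract}. This paper asks whether the randomization used in constrained discounted impulse control of a deterministic system can be replaced by finite memory. Under regularity and Slater conditions, Piunovskiy and Zhang proved that there is no duality gap, and gave a procedure leading to an optimal mixture of deterministic stationary strategies. We construct a fixed single-buffer clearing system that meets all their conditions and has affine costs, rational coefficients and three constraints. For this system it is undecidable, given the constraint constants, whether some non-randomized finite-memory strategy is optimal. One constraint is enough if the data may lie in $\QQ(\sqrt[3]{2})$. In all the instances used, a mixture of the same two stationary strategies is optimal. After two states and one constraint are added, the duality gap over non-randomized finite-memory strategies is either zero or at least one, and no algorithm can tell which.

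\section{Introduction}\label{s1}

This paper concerns a deterministic system that follows a flow between impulses. One discounted cost is to be minimized, while $J$ other discounted costs must stay within given budgets. Piunovskiy and Zhang \cite{PZ} developed the duality theory of this problem. Under the assumptions recalled in Condition \ref{c1} below, they showed that there is no duality gap and that a mixture of $J+1$ deterministic stationary strategies is optimal. They also gave a procedure for finding such a mixture.

A mixture asks the decision maker to draw lots, although the system itself is not random, and it keeps the budgets only on average. In the fluid queue solved in \cite[Section 6]{PZ} no lottery is needed: it is optimal to clear the buffer periodically. In general one may hope to alternate between the mixed actions according to a finite timetable. It would therefore be natural to add one more step to the procedure of \cite{PZ}. This step should return an optimal non-randomized strategy with finite memory, or report that there is none.

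The aim of this paper is to show that no such step exists. Our contributions are the following.
\begin{itemize}
\item We construct one fixed buffer with finitely many ways of clearing it, satisfying Condition \ref{c1}. Given the budgets, it is undecidable whether a non-randomized finite-memory strategy is optimal, and the memory needed has no computable bound (Theorem \ref{t1}). This holds for $J=3$ with rational data, and for $J=1$ with data in $\QQ(\sqrt[3]{2})$. For the same instances, the optimal value, optimal Lagrange multipliers and an optimal mixture are explicit.
\item In a slightly larger model, with one more constraint, the duality gap over non-randomized finite-memory strategies cannot be computed to within any error below $1/2$ (Theorem \ref{t2}).
\end{itemize}
The cause is a feature of the Markov decision process (MDP) induced by impulse control in \cite{PZ}: its one-step discount factor $e^{-\alpha\theta}$ depends on the chosen waiting time $\theta$. The equation behind our reduction is decidable when the data are rational and the waiting times are commensurable (Proposition \ref{p1}).

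The closest earlier work is as follows.
\begin{itemize}
\item Optimal mixtures of $J+1$ deterministic stationary strategies were obtained in \cite{PZ24}. The least order of a mixture with a given performance was characterized in \cite{DP}. In discounted MDPs with countably many states, Feinberg and Shwartz \cite{FS} obtained optimal strategies that randomize at most $J$ times and are deterministic stationary from some step on. We ask whether the remaining randomization can be removed.
\item Optimizing over deterministic stationary strategies in finite constrained MDPs is NP-hard \cite{F}; see \cite{DKQR} for strategies with prescribed memory. These are finite searches. Here the memory is finite but not prescribed.
\item Boker, Henzinger and Otop \cite{BHO} studied whether a discounted sum of weights from a finite set can equal a given rational number. For a single rational discount factor, they proved that the existence of an eventually periodic solution is decidable. Proposition \ref{p2} shows that this fails for weights in $\QQ^3$ if each weight has its own discount factor. Boker and Hefetz \cite{BH} proved that comparing two nondeterministic automata with several discount factors is undecidable. That problem quantifies over all words and compares differently discounted runs, whereas ours involves one word and one sequence of discount factors.
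\item Reachability under affine maps was studied in \cite{JK}. Quartz, Shevchenko, De Sterck and Liu \cite{QSDL} recently proved that mortality of $2\times2$ integer matrices is undecidable, by way of reachability under projective maps of the rational line. Those problems concern finite products and put no contraction requirement on the maps. In our setting every map must be an affine contraction, and infinite periodic products must be controlled as well. We do not use these results.
\end{itemize}
Our reduction starts from Hilbert's tenth problem. It borrows the storage of counters in exponents of primes from Minsky \cite{Min}, and the $p$-adic linearization of powers from Skolem's method. It also uses the Liouville-type fact that a denominator limits the length of a block of zero digits; compare \cite[Lemma 16]{BHO}. To our knowledge, the way they are combined under discounting is new.

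Section \ref{s2} describes the model, and Section \ref{s3} turns optimality into a discounted-sum equation. Section \ref{s4} collects the arithmetic tools. The main results are stated in Section \ref{s5}, and the example behind them is constructed in Section \ref{s6}. All proofs are in Section \ref{s7}.

We write $\NN=\{0,1,\dots\}$ and ${\bf 1}=(1,\dots,1)$. For a prime $p$, $v_p$ is the $p$-adic valuation, with $v_p(0)=\infty$. The \emph{depth} of $y\in\QQ$ at $p$ is $\delta_p(y):=\max\{0,-v_p(y)\}$, the exponent of $p$ in the denominator of $y$. We call $y$ \emph{$p$-integral} if $\delta_p(y)=0$. The congruence $y\equiv y'\pmod{p^n}$ means that $v_p(y-y')\ge n$.

\section{Preliminary model description}\label{s2}

As in \cite{PZ}, the model consists of a state space ${\bf X}$, a flow $\phi$, a set ${\bf A}$ of impulses, a jump map $l:{\bf X}\times{\bf A}\to{\bf X}$, an initial state $x_0$ and a discount rate $\alpha$. We take $\alpha=1$. For $j=0,\dots,J$ there are non-negative cost rates $C^g_j$ and impulse costs $C^I_j$. Waiting for time $\theta\in[0,\infty]$ from state $x$ and then applying $a$ costs
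\[
\bar C_j(x,\theta,a):=\int_0^\theta e^{-t}C^g_j(\phi(x,t))\,dt+e^{-\theta}C^I_j(\phi(x,\theta),a),
\]
where the last term is zero if $\theta=\infty$.

A \emph{schedule} is a sequence $\sigma=(\theta_i,a_i)_{i\ge1}$ in $[0,\infty]\times{\bf A}$. Put $t_i:=\theta_1+\dots+\theta_i$, $x_i:=l(\phi(x_{i-1},\theta_i),a_i)$ and
\[
\cV_j(\sigma):=\sum_{i\ge1}e^{-t_{i-1}}\bar C_j(x_{i-1},\theta_i,a_i),
\]
omitting the terms with $t_{i-1}=\infty$. Since the motion is deterministic, a strategy $\pi$ in the induced MDP of \cite{PZ} amounts to a probability distribution on schedules, and $\cV_j(\pi)$ is the corresponding expectation. A deterministic strategy amounts to a single schedule. The problem is
\begin{equation}\label{prob}
\mbox{minimize }\cV_0(\pi)\quad\mbox{subject to}\quad\cV_j(\pi)\le d_j,\quad j=1,\dots,J.
\end{equation}
Its value is denoted by $val(d)$. The word ``optimal'' always refers to the class of all strategies.

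\begin{condition}\label{c1}
\begin{itemize}
\item[(a)] ${\bf A}$ is compact, $\phi$ and $l$ are continuous, and all costs are lower semicontinuous.
\item[(b)] All costs are bounded, and $\inf C^I_0>0$.
\item[(c)] Some strategy has $\cV_0<\infty$ and $\cV_j<d_j$ for $j=1,\dots,J$.
\item[(d)] From every initial state, $\inf_\pi\sum_{j=0}^J\cV_j(\pi)>0$.
\end{itemize}
\end{condition}
These are Conditions 1--3 of \cite{PZ} together with its requirement ${\bf V}={\bf X}$. Under them, $val(d)$ equals the value of the dual program, and a mixture of $J+1$ deterministic stationary strategies is optimal \cite[Theorems 1--4]{PZ}.

\begin{definition}
A \emph{finite-memory strategy} is a schedule for which there are $n\ge0$ and $k\ge1$ with $(\theta_{i+k},a_{i+k})=(\theta_i,a_i)$ for all $i>n$. Its \emph{size} is the least possible $n+k$. It is \emph{ultimately stationary} if one can take $k=1$.
\end{definition}
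Thus finite-memory strategies are non-randomized by definition. In the models below only finitely many states occur after impulses, so these are exactly the schedules produced by controllers with finitely many internal states.

\begin{definition}
A \emph{clearing model} over a field $\KK\subset\mathbb{R}$ has ${\bf X}=[0,1]$, $x_0=0$, a finite set ${\bf A}$, and
\[
\phi(x,t)=1-(1-x)e^{-t},\qquad l(x,a)=0,
\]
\[
C^g_0(x)=hx,\qquad C^I_0(x,a)=K_a+k_ax,\qquad C^g_j(x)=0,\qquad C^I_j(x,a)=\zeta_{j,a}\quad(1\le j\le J),
\]
where $h,K_a,k_a,\zeta_{j,a}$ are positive elements of $\KK$.
\end{definition}
Here $x$ is the content of a buffer obeying $\dot x=1-x$. Each of finitely many servers can empty it, for a fixed charge plus a proportional charge. In doing so, server $a$ uses $\zeta_{j,a}$ units of resource $j$. In the coordinate $-\ln(1-x)$ the motion is that of the fluid queue in \cite{PZ}. We use the coordinate $x$ to keep the data rational.

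Every clearing model with positive budgets satisfies Condition \ref{c1}. Parts (a) and (b) are clear, and (c) holds for the strategy that never clears. For (d), the cost $\bar C_0(x,\theta,a)$ is at least $K_a/e$ if $\theta\le1$, and at least $h(1-1/e)^2/2$ if $\theta\ge1$.

\section{Reformulation as a discounted-sum equation}\label{s3}

A \emph{discounted system} in $\KK^J$ is a finite alphabet ${\bf A}$ with numbers $\lambda_a\in\QQ\cap(0,1)$ and vectors $b_a\in\KK^J$. The \emph{value} of an infinite word ${\bf a}=a_1a_2\dots$ is
\[
Y({\bf a}):=\sum_{i\ge1}\lambda_{a_1}\cdots\lambda_{a_{i-1}}b_{a_i}.
\]
Its \emph{tails} $Y_i:=Y(a_{i+1}a_{i+2}\dots)$, $i\ge0$, form the unique bounded solution of
\begin{equation}\label{tail}
Y_{i-1}=\lambda_{a_i}Y_i+b_{a_i},\qquad i\ge1.
\end{equation}
If ${\bf a}$ is eventually periodic, then it has finitely many distinct tails, and they lie in $\KK^J$. The \emph{schedule of} ${\bf a}$ is $(-\ln\lambda_{a_i},a_i)_{i\ge1}$.

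\begin{lemma}\label{l1}
For every discounted system in $\KK^J$ there are a clearing model over $\KK$ with the same set ${\bf A}$, and rational numbers $W,\beta>0$, with the following properties.
\begin{itemize}
\item[(a)] Every schedule satisfies $\sum_{j=0}^J\cV_j\ge W$, with equality exactly for the schedules of words.
\item[(b)] The schedule of ${\bf a}$ has $(\cV_1,\dots,\cV_J)={\bf 1}+\beta Y({\bf a})$.
\item[(c)] Let $Y$ be the value of some word, and let $d={\bf 1}+\beta Y$. Then all $d_j>0$ and $val(d)=W-\sum_jd_j$. The optimal schedules are exactly the schedules of the words with value $Y$.
\end{itemize}
\end{lemma}

So we have to study eventually periodic solutions of $Y({\bf a})=Y$. The next statement is a direct extension of the argument in \cite{BHO}, and is included for comparison.

\begin{proposition}\label{p1}
Consider discounted systems in $\QQ^J$ in which the reduced numerators of all the $\lambda_a$ have the same prime divisors. This holds, in particular, if the times $-\ln\lambda_a$ are commensurable. Given such a system and $Y\in\QQ^J$, it is decidable whether some eventually periodic word has value $Y$.
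\end{proposition}

\section{Facts and preliminaries}\label{s4}

\subsection{Known facts}

\begin{itemize}
\item[(F1)] (Davis, Putnam, Robinson and Matiyasevich; see \cite{Mat}.) For every recursively enumerable set $E\subset\NN$ there is $H\in\ZZ[z_1,\dots,z_n]$ such that $E=\{z_1:\ z\in\NN^n,\ H(z)=0\}$.
\item[(F2)] (Ginsburg and Spanier \cite{GS}.) Every subset of $\NN^k$ that is first-order definable in $(\NN,+)$ is a finite union of \emph{linear sets} $f_0+\NN f_1+\dots+\NN f_o$, where $o\ge0$ and $f_i\in\NN^k$.
\item[(F3)] (See \cite{Kob}.) Let $p$ be an odd prime. On the group of $p$-adic numbers $X$ with $v_p(X-1)\ge1$, the series $\log X=\sum_{i\ge1}(-1)^{i-1}(X-1)^i/i$ converges and defines a homomorphism. Moreover, $v_p(\log X)=v_p(X-1)$.
\item[(F4)] A number congruent to $3$ modulo $49$ generates the group of units modulo $7^\tau$ for every $\tau\ge1$. This is because $3$ is a primitive root modulo $49$.
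\end{itemize}
We shall use the following observation many times:
\begin{equation}\label{depth}
\mbox{if $v_p(\mu)=0$ and $c$ is $p$-integral, then }\delta_p(\mu y+c)=\delta_p(y).
\end{equation}

\subsection{From a Diophantine equation to two congruences}

Fix a recursively enumerable set $E$ of positive integers. Take $H$ from (F1), of degree $\rho$, and let $\hat H(w):=w_0^\rho H(w_1/w_0,\dots,w_n/w_0)$. For $w=(w_0,\dots,w_n)$ and $\xi=(\xi_0,\dots,\xi_n)$ put
\[
F(w,\xi):=w_0^4\hat H(w)^2+w_0^{2\rho}\sum_{i=1}^n(\xi_iw_0-\xi_0w_i)^2.
\]
This polynomial is homogeneous of degree $\gamma:=2\rho+4$ in $m:=2n+2$ variables. We also write its argument as $x=(x_1,\dots,x_m)$, so that $x_1=w_0$.

\begin{lemma}\label{l2}
Call $(w,\xi,\eta)\in(\NN^{n+1})^3$ a \emph{witness} if $w_0\ge1$, $\xi_0=\eta_0+1$ and $F(w,\xi)=F(w,\eta)=0$.
\begin{itemize}
\item[(a)] Every witness satisfies $\xi_1-\eta_1\in E$.
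\item[(b)] Let $\tau\in E$. There is an integer $C$ such that, for every $N\ge1$, some witness has $\xi_1-\eta_1=\tau$, all entries at most $C\cdot15^N$, all entries of $(w,\xi)$ divisible by $3^N$, and all entries of $(w,\eta)$ divisible by $5^N$.
\end{itemize}
\end{lemma}

The next lemma replaces the equation $F(x)=0$ by one congruence for a sum of powers whose exponents are linear in $x$. Discounting produces sums of this kind.

\begin{lemma}\label{l3}
There are integers $\kappa\ge2$, $N_0\ge1$, $s\ge1$, $c_0,\dots,c_s$, and linear forms $\psi_0,\dots,\psi_s$ with integer coefficients, with the following properties. Let $x\in\NN^m$ with $x_1\ge1$, let $N\ge N_0$ and $p\in\{3,5\}$, and let $u\in\QQ$ satisfy $v_p(u-1)=1$. Put $\Phi_u(x):=\sum_{i=0}^sc_iu^{\psi_i(x)}$.
\begin{itemize}
\item[(a)] $\psi_0(x)>\psi_1(x)>\dots>\psi_s(x)$.
\item[(b)] If $F(x)=0$ and $p^N$ divides every $x_j$, then $v_p(\Phi_u(x))\ge\kappa N$.
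\item[(c)] If $v_p(\Phi_u(x))\ge\kappa N$ and every $x_j\le3^{4N+1}$, then $F(x)=0$.
\end{itemize}
\end{lemma}

\section{Main results}\label{s5}

In this section $E$ is a recursively enumerable set of positive integers, and $(J,\KK)$ is either $(3,\QQ)$ or $(1,\QQ(\sqrt[3]{2}))$.

\subsection{Optimal finite-memory strategies}

\begin{theorem}\label{t1}
There are a clearing model over $\KK$ with $J$ constraints, a rational number $W$, and vectors $d^0,d^1\in\KK^J$ such that the following assertions hold for the budgets $d(\tau):=d^0+7^{-\tau}d^1$, $\tau=1,2,\dots$.
\begin{itemize}
\item[(a)] Condition \ref{c1} holds, $val(d(\tau))=W-\sum_jd_j(\tau)$, and ${\bf 1}$ is an optimal vector of Lagrange multipliers. A mixture of two deterministic stationary strategies is optimal, and these two strategies do not depend on $\tau$. Some deterministic strategy is optimal as well.
\item[(b)] The following are equivalent: (i) $\tau\in E$; (ii) some ultimately stationary strategy is optimal; (iii) some finite-memory strategy is optimal.
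\item[(c)] Suppose $E$ is undecidable. Then no algorithm decides, given $d(\tau)$, whether a finite-memory strategy is optimal. Moreover, no total computable function of $\tau$ bounds the least size of such a strategy for all $\tau\in E$.
\end{itemize}
\end{theorem}

Theorem \ref{t1} rests on the following statement, which does not involve impulse control.

\begin{proposition}\label{p2}
There are a discounted system in $\QQ^3$ and an integer $\nu$ with the following properties. For $\tau\ge1$ put $\omega_\tau:=7^{-\tau}/2$ and $Y^\tau:=(0,\omega_\tau,\nu)$.
\begin{itemize}
\item[(a)] Two constant words have the values $(0,0,\nu)$ and $(0,\omega^*,\nu)$, where $\omega^*\ge1$. Every $Y^\tau$ is the value of some word.
\item[(b)] If $\tau\in E$, then $Y^\tau$ is the value of an eventually constant word.
\item[(c)] If $Y^\tau$ is the value of an eventually periodic word, then $\tau\in E$.
\end{itemize}
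\end{proposition}

\subsection{The duality gap over finite-memory strategies}

Under Condition \ref{c1} the dual value is $val(d)$. The duality gap over finite-memory strategies is therefore
\[
gap(d):=\inf\{\cV_0(\sigma):\ \sigma\mbox{ is a feasible finite-memory strategy}\}-val(d).
\]
In Theorem \ref{t1} this gap is zero, because one can follow an optimal schedule for a long time and then stop clearing. Only attainment is undecidable there. A small change in the model makes the gap itself uncomputable.

\begin{theorem}\label{t2}
There is a model with state space $[0,1]\cup\{2,3\}$, finitely many impulses, $J+1$ constraints and data in $\KK$, together with budgets $\tilde d(\tau)\in\KK^{J+1}$ that are affine in $7^{-\tau}$, such that Condition \ref{c1} holds for all $\tau\ge1$ and
\[
gap(\tilde d(\tau))=0\ \mbox{ if }\tau\in E,\qquad 1\le gap(\tilde d(\tau))<\infty\ \mbox{ if }\tau\notin E.
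\]
Hence, if $E$ is undecidable, no algorithm computes this gap with an error below $1/2$.
\end{theorem}

\begin{remark}
Both theorems concern exact feasibility, and the number of impulse types is very large. They do not settle the case of clearing models with rational data and $J\in\{1,2\}$. Nor do they settle whether the existence of an optimal deterministic strategy with unrestricted memory is decidable.
\end{remark}

\section{The example: construction of the discounted system}\label{s6}

We build a finite directed graph, in which self-loops and parallel edges are allowed. Its edges will be the impulses. Each edge carries a map
\[
(y,\omega)\mapsto(\lambda y+b',\ \lambda\omega+b'')
\]
with rational coefficients and one common slope $\lambda>0$. When only the action on $y$ is displayed, $b''=0$. A path acts by applying its maps in order. In view of (\ref{tail}), paths run backwards in physical time.

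The register $y$ stores counters in its denominator and uses them to check a witness. The register $\omega$ carries the input $\tau$. It also prevents an eventually periodic word from staying forever in the middle of the graph.

\step{Counter primes.} Take $\kappa,N_0,s,c_i,\psi_i$ from Lemma \ref{l3}. Choose distinct primes greater than $7$,
\[
r_B,\quad r_S,\quad r_T,\qquad r_p^{\rm in},\quad r_p^{\rm out},\quad r_{p,i},\quad r'_{p,i}\qquad(p\in\{3,5\},\ 1\le i\le s).
\]
Let $\cR$ be the set of these primes and $R$ their product. For $f\in\NN^{\cR}$ write $[f]:=\prod_{r\in\cR}r^{f(r)}$.

Let $\Lambda$ be the set of those $f\in\NN^{\cR}$ for which there are $N\ge N_0$ and $w,\xi,\eta\in\NN^{n+1}$ satisfying the following conditions.
\begin{itemize}
\item[(L1)] $w_0\ge1$, $\xi_0=\eta_0+1$ and $f(r_T)=\xi_1-\eta_1+1$.
\item[(L2)] $f(r_B)=4N+1$, and all entries of $w,\xi,\eta$ are less than $f(r_S)$.
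\item[(L3)] For $(p,x)=(3,(w,\xi))$ and for $(p,x)=(5,(w,\eta))$, and for $1\le i\le s$,
\[
f(r_p^{\rm in})=f(r_p^{\rm out})=\kappa N+1,\qquad f(r'_{p,i})=1,\qquad f(r_{p,i})=\psi_{i-1}(x)-\psi_i(x)-2\ge\kappa N.
\]
\end{itemize}
All these conditions are linear. By (F2), we may fix a representation of $\Lambda$ as a finite union of linear sets.

\step{Large parameters.} Let $g>R$ be an integer with $g\equiv16\pmod{225}$ and $g\equiv1\pmod{14R}$. Put
\[
q:=2g-1,\qquad u:=g^{-2},\qquad P:=15Rgq.
\]
The numbers $210,R,g,q$ are pairwise coprime, and $v_3(u-1)=v_5(u-1)=1$. Let $L>1$ be a power of $2$. Let $Q$ be a positive integer with $Q\equiv1\pmod{2P}$ and $P\equiv3Q\pmod{49}$. The sizes of $g$, $L$ and $Q$ are fixed after Step 6.

Two operations append a new vertex to the last vertex constructed. The operation $\Add(c)$ joins it by the edge $y\mapsto y/g+c$. The operation $\Loop(\mu)$ joins it by the edge $y\mapsto y/g$ and gives it the self-loop $y\mapsto\mu y/g$. If this self-loop is used $t\ge0$ times, then $\Loop(\mu)$ multiplies $y$ by $\mu^tg^{-t-1}$.

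\step{Step 1 (a size bound).} Take three vertices $1,2,3$ and the edges
\[
\begin{array}{ll@{\qquad}ll}
1\to1:& y\mapsto y/g, & 1\to2:& (y,\omega)\mapsto(y/g+1/R,\ \omega/g+1/2),\\
2\to2:& y\mapsto(y+c)/q\quad(c=0,\dots,q-1), & 2\to3:& y\mapsto y/(gr_B),\\
3\to3:& y\mapsto y/(qgr_S), & 3\to2:& y\mapsto y/g.
\end{array}
\]

\step{Step 2 (the input).} Join vertex $2$ to a new vertex by $y\mapsto y/g$. Give the new vertex the self-loops $y\mapsto(y+c)/(7gr_T)$, $c=0,\dots,6$.

\step{Step 3 (two congruences).} Append $\Test(3)$ and then $\Test(5)$. Here $\Test(p)$ is the chain
\[
\Loop(p/r_p^{\rm in}),\quad\Add(c_0),\quad G_1,\ \dots,\ G_s,\quad\Loop(1/(pr_p^{\rm out})),
\]
and the group $G_i$ consists of
\[
\Loop\left(\frac{r_{p,i}}{p\,r'_{p,i}}\right),\quad\Add(1),\quad\Loop\left(\frac{p\,r'_{p,i}}{r_{p,i}}\right),\quad\Add(c_i).
\]

\step{Step 4 (the linear conditions).} Take a new vertex $*$. For each linear set $f_0+\NN f_1+\dots+\NN f_o$ in the representation of $\Lambda$, attach a separate chain $\Loop([f_1]),\dots,\Loop([f_o])$ to the last vertex of Step 3. Join the end of this chain to $*$ by the edges
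\[
y\mapsto\frac{[f_0]\,y/g+c}{R},\qquad 0<c<R,\quad\gcd(c,R)=1.
\]

\step{Step 5 (erasing $y$).} Give $*$ the self-loops $y\mapsto(gy+c)/q^2$, for all integers $c$ with $|c|<q^2$.

\step{Step 6 (steering $\omega$).} Join $*$ to a new vertex by $y\mapsto y/g$, and give that vertex the self-loop $y\mapsto y/L$. Join it by $y\mapsto y/g$ to a final vertex. Give the final vertex the self-loops
\[
(y,\omega)\mapsto\left(\frac{PLy}{Q},\ \frac{PL\omega+c}{Q}\right),\qquad c\in\ZZ,\quad|c|<Q.
\]

Number the vertices $1,\dots,\nu$, keeping the numbers from Step 1 and giving the final vertex the number $\nu$. Neither $\nu$, nor the numbers $[f_0]$, nor the arguments of $\Loop$ depend on $g,L,Q$. We can therefore choose $g$, then $L$, then $Q$ so large that
\begin{equation}\label{slope}
\mbox{every slope lies in }(0,1/(2\nu)].
\end{equation}

\step{The discounted system.} Let ${\bf A}$ be the set of edges. If the edge $a$ goes from vertex $a^-$ to vertex $a^+$ and has the coefficients $\lambda,b',b''$, put
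\begin{equation}\label{system}
\lambda_a:=\lambda,\qquad b_a:=(b',\ b'',\ a^+-\lambda a^-).
\end{equation}

The next two lemmas describe what Steps 1 and 3 do.

\begin{lemma}\label{l4}
Consider a path within Step 1 from vertex $1$ to vertex $2$, started with $y=0$. Let it use the edge $2\to3$ exactly $B$ times, and the edge $3\to3$ exactly $S$ times. Call it \emph{exact} if all values of $y$ along it are integral at the primes dividing $q$.
\begin{itemize}
\item[(a)] The final value of $y$ has depth $B+1$ at $r_B$, depth $S+1$ at $r_S$, depth $1$ at the other primes of $\cR$, and depth $0$ at $3$, $5$ and $7$.
\item[(b)] If the path is exact, then $S\le3^{B+1}$.
\item[(c)] For all $B,S\in\NN$ with $S\le2^B-B-1$ there is an exact path with these counts.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l5}
Suppose that $y$ enters $\Test(p)$ with depth $0$ at $p$ and depth $1$ at each of $r_p^{\rm in},r_p^{\rm out},r_{p,i},r'_{p,i}$. Let $t^{\rm in}$, $t_i$, $t'_i$ and $t^{\rm out}$ count the uses of the first self-loop, the two self-loops of $G_i$, and the last self-loop. Let $k\ge2$ and $n_1,\dots,n_s\ge k$ be integers.
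\begin{itemize}
\item[(a)] The exit value has depth $k+1$ at $r_p^{\rm in}$ and $r_p^{\rm out}$, depth $1$ at every $r'_{p,i}$, and depth $n_i$ at every $r_{p,i}$, if and only if $t^{\rm in}=t^{\rm out}=k$ and $t_i=t'_i=n_i$ for all $i$.
\item[(b)] In that case, the exit value is $p$-integral if and only if
\[
v_p\left(\sum_{i=0}^sc_i\,u^{(n_{i+1}+2)+\dots+(n_s+2)}\right)\ge k.
\]
\end{itemize}
\end{lemma}
If $n_i=\psi_{i-1}(x)-\psi_i(x)-2$, then the last sum equals $u^{-\psi_s(x)}\Phi_u(x)$. It has the same $p$-adic valuation as $\Phi_u(x)$. This leads to the main property of the graph.

\begin{lemma}\label{l6}
Let $\tau\ge1$. Some path from vertex $1$ to vertex $\nu$ carries $(0,0)$ to $(0,\omega_\tau)$ if and only if $\tau\in E$.
\end{lemma}

\section{Proofs of the statements}\label{s7}

\pf{Lemma \ref{l1}} Choose a rational $\beta>0$ so small that all the numbers
\[
\zeta_{j,a}:=(1-\lambda_a+\beta b_{a,j})/\lambda_a
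\]
are positive. Then choose positive integers $\Gamma$ and $h$, in this order, so large that all the numbers
\[
K_a:=\Gamma(1/\lambda_a-1)^2-\sum_{j=1}^J\zeta_{j,a},\qquad k_a:=h/2-\Gamma/\lambda_a^2,\qquad W:=h/2-\Gamma
\]
are positive. With $\lambda=e^{-\theta}\in[0,1]$ we have
\[
\bar C_0(0,\theta,a)=\tfrac h2(1-\lambda)^2+\lambda\big(K_a+k_a(1-\lambda)\big),\qquad\bar C_j(0,\theta,a)=\lambda\zeta_{j,a}\quad(j\ge1).
\]
Comparing the coefficients of $1$, $\lambda$ and $\lambda^2$ gives
\begin{equation}\label{bell}
\sum_{j=0}^J\bar C_j(0,\theta,a)+\lambda W-W=\Gamma(1-\lambda/\lambda_a)^2.
\end{equation}

Schedules of words have finite costs, and the inequality in (a) is strict if $\cV_0=\infty$. So let $\cV_0(\sigma)<\infty$. Since $\cV_0(\sigma)\ge\min_aK_a\cdot\sum_{i\ge1}e^{-t_i}$, we have $e^{-t_i}\to0$. Multiply (\ref{bell}) at $(\theta_i,a_i)$ by $e^{-t_{i-1}}$ and sum over $i$. This gives
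\[
\sum_{j=0}^J\cV_j(\sigma)=W+\Gamma\sum_{i\ge1}e^{-t_{i-1}}\big(1-e^{-\theta_i}/\lambda_{a_i}\big)^2.
\]
By induction on $i$, the last series vanishes exactly when $e^{-\theta_i}=\lambda_{a_i}$ for all $i$. This proves (a). Part (b) follows from $\sum_i\lambda_{a_1}\cdots\lambda_{a_{i-1}}(1-\lambda_{a_i})=1$.

For (c), each $d_j$ is positive by (b), since $\zeta_{j,a}>0$. Taking expectations in (a), every feasible strategy satisfies
\[
\cV_0\ge W-\sum_{j=1}^J\cV_j\ge W-\sum_{j=1}^Jd_j.
\]
By (a) and (b), a schedule is feasible and gives equality in both places exactly when it is the schedule of a word with value $Y$. Such a word exists by assumption. \eop

\pf{Proposition \ref{p1}} If the times are commensurable, any two of the $\lambda_a$ have a common positive power, so their numerators have the same prime divisors.

Let $Z$ be a common denominator of $Y$ and all the $b_a$. Take an eventually periodic word with value $Y$. Its tails satisfy $ZY_i=(ZY_{i-1}-Zb_{a_i})/\lambda_{a_i}$. At a prime dividing no numerator, all $ZY_i$ are integral by induction. At a prime dividing every numerator, a positive depth of a coordinate of $ZY_i$ would increase at each later step. This is impossible, because there are finitely many tails. So all tails lie in the finite set of vectors in $Z^{-1}\ZZ^J$ of maximum norm at most $\max_a\|b_a\|_\infty/(1-\max_a\lambda_a)$.

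Conversely, an infinite walk from $Y$ in this set that obeys (\ref{tail}) defines a word with value $Y$. It is therefore enough to check whether a cycle can be reached from $Y$ in a finite graph. \eop

\pf{Lemma \ref{l2}} (a) Since $w_0\ge1$, we have $\hat H(w)=0$, $\xi_iw_0=\xi_0w_i$ and $\eta_iw_0=\eta_0w_i$. Subtraction gives $(\xi_i-\eta_i)w_0=w_i$. Thus $z_i:=\xi_i-\eta_i=w_i/w_0$ belongs to $\NN$, and $H(z)=0$.

(b) Take $z\in\NN^n$ with $z_1=\tau$ and $H(z)=0$. Let $\hat z:=(1,z_1,\dots,z_n)$, and let $C$ be its largest entry. Choose $k\in\{1,\dots,15^N\}$ with $3^N\mid k$ and $5^N\mid k-1$. Then $w=15^N\hat z$, $\xi=k\hat z$ and $\eta=(k-1)\hat z$ have all the required properties. \eop

\pf{Lemma \ref{l3}} Put $M:=4\gamma+1$, $\kappa:=(m+1)M$ and $D:=2\gamma\kappa+1$. Let $\|F\|$ be the sum of the absolute values of the coefficients of $F$. Choose $N_0$ with $3^{N_0-\gamma(M+2)}>\|F\|$.

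Introduce the variables $\tilde x_1:=x_1$ and $\tilde x_j:=x_j+D\tilde x_{j-1}$ for $j\ge2$. Then $F(x)=\tilde F(\tilde x)$, where $\tilde F$ is homogeneous of degree $\gamma$ and has integer coefficients. Define polynomials with integer coefficients by
\[
\ell(X):=(2M)!\sum_{i=1}^{2M}\frac{(-1)^{i-1}(X-1)^i}{i},\qquad\Psi_0:=\tilde F(\ell(X_1),\dots,\ell(X_m)),
\]
\[
\Psi_j:=(X_j-1)^M\quad(1\le j\le m),\qquad\Psi:=\sum_{j=0}^m15^j\,\Psi_j^{m+1}.
\]
The degree of $\Psi$ is at most $2M\gamma(m+1)<D$. List all vectors $\epsilon\in\{0,\dots,D-1\}^m$ in decreasing lexicographic order, with the last coordinate the most significant, and index them by $i=0,\dots,s$. For the $i$th vector, let $c_i$ be the coefficient of $X_1^{\epsilon_1}\cdots X_m^{\epsilon_m}$ in $\Psi$, and let $\psi_i(x):=\sum_j\epsilon_j\tilde x_j$. Then $\Phi_u(x)$ is the value of $\Psi$ at $X_j=u^{\tilde x_j}$. From now on all polynomials are evaluated at this point, where they take $p$-integral values.

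(a) We have $\tilde x_1\ge1$ and $(D-1)\tilde x_j\le\tilde x_{j+1}-\tilde x_j$. Hence $\sum_{j<k}(D-1)\tilde x_j<\tilde x_k$ for every $k$. So the numbers $\psi_i(x)$ are ordered in the same way as the vectors $\epsilon$.

For (b) and (c) we need two observations. First, a non-zero term $15^j\Psi_j^{m+1}$ has valuation $j+(m+1)v_p(\Psi_j)$. These numbers are distinct modulo $m+1$, so $v_p(\Psi)$ is their minimum. Since $0\le j\le m$,
\begin{equation}\label{conj}
v_p(\Psi)\ge\kappa N\quad\Longleftrightarrow\quad v_p(\Psi_0)\ge MN\ \mbox{ and }\ v_p(X_j-1)\ge N\ \mbox{ for }1\le j\le m.
\end{equation}
Second, suppose that $v_p(X_j-1)\ge N$ for all $j$. For $i>2M$, the $i$th term of the series $\log X_j$ has valuation at least $iN-i/2>MN$. By (F3), $\ell(X_j)\equiv(2M)!\,\tilde x_j\log u\pmod{p^{MN}}$, and both sides are $p$-adic integers. By homogeneity,
\begin{equation}\label{lin}
\Psi_0\equiv\big((2M)!\log u\big)^\gamma F(x)\pmod{p^{MN}}.
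\end{equation}

(b) Here $p^N\mid\tilde x_j$, so $v_p(X_j-1)=1+v_p(\tilde x_j)\ge N$ by (F3). Now (\ref{lin}) gives $v_p(\Psi_0)\ge MN$, and (\ref{conj}) applies.

(c) We have $v_p((2M)!)\le2M/(p-1)\le M$ and $v_p(\log u)=1$. Hence (\ref{conj}) and (\ref{lin}) give $v_p(F(x))\ge MN-\gamma(M+1)$. If the integer $F(x)$ were non-zero, we would obtain
\[
3^{4\gamma N+N-\gamma(M+1)}\le|F(x)|\le\|F\|\,3^{\gamma(4N+1)}.
\]
This contradicts $N\ge N_0$. \eop

\pf{Lemma \ref{l4}} On first reaching vertex $2$ we have $y=1/R$. Each use of $2\to3$ raises the depth at $r_B$ by one, and each use of $3\to3$ raises the depth at $r_S$ by one. By (\ref{depth}), there are no other changes of depth at $\cR\cup\{3,5,7\}$. This proves (a).

A \emph{round of length $k$} consists of the edge $2\to3$, then $k$ uses of $3\to3$, then the edge $3\to2$. Let $Z$ start at $R$, and multiply it by $g^2r_B(gr_S)^k$ after each round of length $k$. Whenever the path is at vertex $2$, induction gives $0<y\le1$ and $Zy\in\ZZ[1/q]$. Note that $q<gr<q^2$ for $r\in\cR$. In particular,
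\begin{equation}\label{big}
Z>q^{B'+S'}\quad\mbox{after $B'$ rounds of total length $S'$.}
\end{equation}

(b) On an exact path, $Zy$ is an integer in $[1,Z]$ at every visit to vertex $2$. A round of length $k$ divides this integer by $q^k$. Hence $k\le\log_qZ$, where $Z$ is taken at the start of the round. The round increases $\log_qZ$ by at most $2k+3$, so it at most triples $\log_qZ+3/2$. This quantity is initially below $5/2$. By (\ref{big}), $S\le\log_qZ\le\frac52\cdot3^B$ at the end of the path.

(c) Suppose that $y=1/Z$ at vertex $2$, after $B'$ rounds of total length $S'$. This holds initially. We show that a round of any length $k\le B'+S'$ can be made next, keeping the path exact and restoring $y=1/Z$.

For an integer $0<z<Z$, exactly one $c\in\{0,\dots,q-1\}$ makes $z':=(z+cZ)/q$ an integer. The corresponding self-loop at vertex $2$ maps $z/Z$ to $z'/Z$, where $0<z'<Z$ and $qz'\equiv z\pmod Z$. Since $q$ has finite multiplicative order modulo $Z$, such steps lead from $z=1$ to $z\equiv q^k\pmod Z$. By (\ref{big}), $q^k<Z$, so then $z=q^k$. A round of length $k$ now gives $y=1/Z$ with the new value of $Z$.

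Always taking $k=B'+S'$ produces the total length $2^B-B-1$ in $B$ rounds. Taking $k=\min\{B'+S',S-S'\}$ produces any smaller total $S$. \eop

\pf{Lemma \ref{l5}} (a) By (\ref{depth}), the exit depths at $r_p^{\rm in}$ and $r_p^{\rm out}$ are $t^{\rm in}+1$ and $t^{\rm out}+1$, and the depths at $r_{p,i}$ and $r'_{p,i}$ change only inside $G_i$.

The first loop of $G_i$ raises the depth at $r'_{p,i}$ to $1+t_i$, and $\Add(1)$ preserves it. The exit depth at $r'_{p,i}$ is therefore $\max\{0,1+t_i-t'_i\}$. It equals $1$ exactly when $t_i=t'_i$. If $t_i=t'_i=t$, then $G_i$ acts as
\begin{equation}\label{group}
y\mapsto u^{t+2}y+\left(\frac{p\,r'_{p,i}}{r_{p,i}}\right)^tg^{-t-2}+c_i.
\end{equation}
At $r_{p,i}$ the three terms have valuations $-1$, $-t$ and at least $0$. So the exit depth at $r_{p,i}$ is $t$ if $t\ge2$, and is at most $1$ otherwise. Since $n_i\ge2$, this proves (a).

(b) The first loop of $\Test(p)$ makes $y\equiv0\pmod{p^k}$, and $\Add(c_0)$ makes $y\equiv c_0\pmod{p^k}$. The middle term in (\ref{group}) vanishes modulo $p^k$, because $t=n_i\ge k$. After $G_s$, the value of $y$ is thus congruent modulo $p^k$ to the sum in the statement. The last loop multiplies $y$ by a number of $p$-adic valuation $-k$. \eop

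\pf{Lemma \ref{l6}} \textit{Necessity.} Take a path from $1$ to $\nu$ that carries $(0,0)$ to $(0,\omega_\tau)$. It passes through Steps 1--6 in order.

Let $t$ be the number of self-loops used in Step 2. Since $\omega=1/2$ after the edge $1\to2$, we have $v_7(\omega)=-t$ after Step 2. By (\ref{depth}), $\delta_7(\omega)$ does not change later. Hence $t=\tau$.

Step 6 only multiplies $y$ by non-zero numbers, so $y=0$ at the end of Step 5. The inverses of all the maps on $y$ in Steps 1--5 have coefficients integral at the primes dividing $q$. Thus the part of the path in Step 1 is exact. Let $B$ and $S$ be its counts.

By (\ref{depth}), $y$ is integral at $\cR\cup\{3,5\}$ on first reaching $*$. Also by (\ref{depth}), the depth at $p\in\{3,5\}$ does not change between the exit of $\Test(p)$ and that moment. So the exit value of $\Test(p)$ is $p$-integral. Its entry value is $p$-integral by Lemma \ref{l4}(a) and (\ref{depth}), and it has depth $1$ at the primes required in Lemma \ref{l5}.

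Let $y'$ be the value at the end of Step 3. Step 4 maps it to $([f]g^{-k}y'+c)/R$ for some $f\in\Lambda$, some integer $k$, and some $c$ coprime to $R$. This number is integral at every $r\in\cR$, which forces $v_r([f]y')=0$. Hence
\[
\delta_r(y')=f(r)\qquad\mbox{for all }r\in\cR.
\]
Take $N,w,\xi,\eta$ satisfying (L1)--(L3) for this $f$. The depths of $y'$ at $r_T$, $r_B$ and $r_S$ are $\tau+1$, $B+1$ and $S+1$. So $\xi_1-\eta_1=\tau$ and $B=4N$. By (L2) and Lemma \ref{l4}(b), all entries of $w,\xi,\eta$ are at most $S\le3^{4N+1}$.

By (L3), Lemma \ref{l5} applies to both tests with $k=\kappa N$ and $n_i=f(r_{p,i})$. It gives
\[
v_3(\Phi_u(w,\xi))\ge\kappa N,\qquad v_5(\Phi_u(w,\eta))\ge\kappa N.
\]
By Lemma \ref{l3}(c), $F(w,\xi)=F(w,\eta)=0$. By Lemma \ref{l2}(a), $\tau\in E$.

\smallskip\noindent\textit{Sufficiency.} Let $\tau\in E$, and take $C$ from Lemma \ref{l2}(b). Choose $N\ge N_0$ so large that
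\[
C\cdot15^N\le16^N-4N-1\qquad\mbox{and}\qquad3^N\ge\kappa N+2.
\]
Let $(w,\xi,\eta)$ be the corresponding witness. We construct the path step by step.

In Step 1, use an exact path with $B=4N$ and $S=C\cdot15^N$, which exists by Lemma \ref{l4}(c). In Step 2, use $\tau$ self-loops, each time choosing $c$ so that $y$ remains $7$-integral.

In Step 3, let $(p,x)$ be as in (L3). By Lemma \ref{l3}(a), each difference $\psi_{i-1}(x)-\psi_i(x)$ is a positive multiple of $p^N$. So $n_i:=\psi_{i-1}(x)-\psi_i(x)-2\ge\kappa N$. Use the counts of Lemma \ref{l5}(a) with $k=\kappa N$. By Lemmas \ref{l3}(b) and \ref{l5}(b), the exit value of $\Test(p)$ is $p$-integral.

The vector of depths of $y$ at $\cR$ now has positive entries and belongs to $\Lambda$. In Step 4, choose a chain and loop counts that represent this vector. Then $[f_0]y/g$ has valuation zero at every $r\in\cR$ just before the last edge. So a suitable $c$ makes the result integral at $\cR$. The result is also integral at $3$, $5$, $7$ and the primes dividing $q$. Hence $y\in\ZZ[1/g]$ on reaching $*$.

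In Step 5, repeatedly choose $c\in\{0,\dots,q^2-1\}$ so that $y$ remains in $\ZZ[1/g]$. Each such step maps $g^{-k}\ZZ$ into $g^{-k+1}\ZZ$ for $k\ge1$. By (\ref{slope}), the new value has modulus at most $|y|/4+1$. So eventually $y\in\{-1,0,1\}$, and one more step with $c=-gy$ gives $y=0$.

It remains to steer $\omega$. Let $\omega^\circ$ be the value it would have at vertex $\nu$ if no self-loop of Step 6 were used. It is one half of a product of slopes, and
\[
0<\omega^\circ<1,\qquad\omega^\circ\in\ZZ[1/(14P)],\qquad v_2(\omega^\circ)=-1,\qquad v_7(\omega^\circ)=-\tau.
\]
By (F4), there is an integer $k\ge1$, larger than the depth of $\omega^\circ$ at every prime dividing $P$, such that
\begin{equation}\label{root}
(\omega^\circ/\omega_\tau)(P/Q)^k\equiv1\pmod{7^\tau}.
\end{equation}
Use the self-loop of slope $1/L$ exactly $k$ times, and move to $\nu$. There use $k-1$ self-loops, each time choosing $c\in\{0,\dots,Q-1\}$ so that $\omega$ remains in $\ZZ[1/(14P)]$. Throughout, $0<\omega<2$. Each of these steps lowers every positive depth at a prime dividing $P$, so afterwards $\omega\in\ZZ[1/14]$.

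Put $c:=Q\omega_\tau-PL\omega$. Both terms have $2$-adic valuation $-1$, so $c$ is $2$-integral. The number $PL\omega$ differs from $Q\omega^\circ(P/Q)^k$ by a $7$-integral number, so $c$ is $7$-integral by (\ref{root}). Thus $c\in\ZZ$. Both terms lie in $(0,Q)$ by (\ref{slope}), so $|c|<Q$. The self-loop with this $c$ gives $(y,\omega)=(0,\omega_\tau)$. \eop

\pf{Proposition \ref{p2}} We use the system (\ref{system}).

(a) Repeating the self-loop at $\nu$ with parameter $c$ gives the value $(0,c/(Q-PL),\nu)$. The two constant words correspond to $c=0$ and $c=Q-1$. Next, start from $\omega=\omega_\tau$, and repeatedly choose $c=\lfloor Q\omega\rfloor$ and replace $\omega$ by $(Q\omega-c)/(PL)$. The values stay in $[0,1)$. This gives a bounded solution of (\ref{tail}) with $Y_0=Y^\tau$, and hence a word with value $Y^\tau$.

(b) Take the path from Lemma \ref{l6}. List its edges in reverse order, and then repeat the self-loop at vertex $1$ forever. The constant part of this word has value $(0,0,1)$. In the third coordinate, the edge $a$ maps $a^-$ to $a^+$. So the whole word has value $Y^\tau$.

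(c) Let $a_1a_2\dots$ be eventually periodic with value $Y^\tau$. Write its tails as $Y_i=(y_i,\hat\omega_i,\chi_i)$.

We first show that the word is a path read backwards. Put $\varepsilon_i:=\chi_{i-1}-a_i^+$. By (\ref{tail}) and (\ref{system}),
\[
\varepsilon_i=\lambda_{a_i}(\chi_i-a_i^-)=\lambda_{a_i}(\varepsilon_{i+1}+a_{i+1}^+-a_i^-).
\]
These numbers are bounded, so (\ref{slope}) gives $\sup_i|\varepsilon_i|\le(\nu-1)/(2\nu-1)<1$. If $\chi_{i-1}$ is an integer, it follows that $\varepsilon_i=0$. Then $a_i^+=\chi_{i-1}$, and $\chi_i=a_i^-$ is again an integer. Since $\chi_0=\nu$, induction shows that $a_1^+=\nu$ and $a_{i+1}^+=a_i^-$ for all $i$.

While the letters are self-loops at $\nu$, we have $\hat\omega_i=(Q\hat\omega_{i-1}-c)/(PL)$ with $c\in\ZZ$. Since $\delta_2(\hat\omega_0)=1$, the depth $\delta_2(\hat\omega_i)$ increases strictly during this time. There are finitely many distinct tails, so the backward path leaves $\nu$, and it does so with $\hat\omega_i\ne0$.

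Apart from the self-loops at $\nu$, only the edge $1\to2$ has $b''\ne0$. Until that edge occurs, $|\hat\omega_i|$ at least doubles at each step. The tails are bounded, so $a_k$ is the edge $1\to2$ for some $k$. The only edge entering vertex $1$ is its self-loop, so $Y_k=(0,0,1)$. Therefore $a_k,\dots,a_1$ is a path from $1$ to $\nu$ that carries $(0,0)$ to $(0,\omega_\tau)$. By Lemma \ref{l6}, $\tau\in E$. \eop

\pf{Theorem \ref{t1}} For $(J,\KK)=(3,\QQ)$ let $T$ be the identity map on $\mathbb{R}^3$. In the other case let $T(y,\omega,\chi):=y+\sqrt[3]{2}\,\omega+\sqrt[3]{4}\,\chi$. In both cases $T$ is linear and is injective on $\QQ^3$. Apply Lemma \ref{l1} to the system of Proposition \ref{p2}, with each $b_a$ replaced by $Tb_a$. Put $d(\tau):={\bf 1}+\beta TY^\tau$, which has the stated form. By Proposition \ref{p2}(a), Lemma \ref{l1}(c) applies.

(a) The budgets are positive, so Condition \ref{c1} holds. Lemma \ref{l1}(c) gives the optimal value and an optimal schedule. By Lemma \ref{l1}(a), the dual functional at ${\bf 1}$ equals $W-\sum_jd_j(\tau)$, so ${\bf 1}$ is dual optimal.

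The schedules of the two constant words in Proposition \ref{p2}(a) are deterministic stationary strategies. Mix them with the weights $1-\omega_\tau/\omega^*$ and $\omega_\tau/\omega^*$. By Lemma \ref{l1}(a,b), this mixture meets all the constraints with equality and has $\cV_0=val(d(\tau))$.

(b) Proposition \ref{p2}(b) and Lemma \ref{l1}(c) show that (i) implies (ii). Clearly (ii) implies (iii). If (iii) holds, Lemma \ref{l1}(c) gives an eventually periodic word ${\bf a}$ with $TY({\bf a})=TY^\tau$. Its value $Y({\bf a})$ lies in $\QQ^3$, so $Y({\bf a})=Y^\tau$. By Proposition \ref{p2}(c), $\tau\in E$.

(c) The first claim follows from (b). Given a computable bound on the size, one could list the finitely many eventually periodic words of at most that size, compute their rational values, and compare them with $Y^\tau$. This would decide $E$. \eop

\pf{Theorem \ref{t2}} Start with the model of Theorem \ref{t1}, and write $v:=W-\sum_{j=1}^Jd_j(\tau)\in(0,W)$ for its optimal value. Add two states $2$ and $3$, both fixed by the flow, and take $x_0=2$. Fix one impulse $a^\circ$. Put $l(2,a^\circ)=3$, $l(2,a)=0$ for $a\ne a^\circ$, and $l(3,a)=3$ for all $a$. On $[0,1]$, let the new criterion $J+1$ have the same costs as criterion $0$. At the new states let
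\[
C^g_0(2)=C^g_0(3)=W+2,\qquad C^I_0(2,a)=C^I_0(3,a)=1,\qquad C^g_{J+1}(2)=W+1,
\]
and let all other costs be zero. The budgets are $\tilde d(\tau):=(d(\tau),v)$.

Applying $a^\circ$ at time zero and doing nothing afterwards is a finite-memory strategy. It has a finite objective and zero constraint costs. So Condition \ref{c1}(c) holds and the gap is finite. The other parts of Condition \ref{c1} hold as in Section \ref{s2}.

Every schedule started at state $3$ has $\cV_0\ge W+2$: either $t_i\to\infty$, or the impulse costs are infinite. Now take a schedule started at state $2$, with first action $(\theta,a)$, and put $\lambda=e^{-\theta}$. By this bound and Lemma \ref{l1}(a),
\[
\sum_{j=0}^J\cV_j\ge(1-\lambda)(W+2)+\lambda(1+W)\ge W+1.
\]
Hence every feasible strategy has $\cV_0\ge v+1$. Equality is attained by moving to $0$ at once and then acting optimally in the clearing model. So $val(\tilde d(\tau))=v+1$. If $\tau\in E$, this can be done with finite memory, and the gap is zero.

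Let $\tau\notin E$, and take a feasible finite-memory strategy with first action $(\theta,a)$. Suppose that $\theta<\infty$ and $a\ne a^\circ$. Then feasibility and Lemma \ref{l1}(a) give
\[
W=\sum_{j=1}^{J+1}\tilde d_j(\tau)\ge\sum_{j=1}^{J+1}\cV_j\ge(1-\lambda)(W+1)+\lambda W.
\]
So $\lambda=1$. The rest of the schedule is then feasible in the clearing model and has objective at most $v$. It is an optimal finite-memory strategy there, which contradicts Theorem \ref{t1}(b). Hence $\theta=\infty$ or $a=a^\circ$. In both cases $\cV_0\ge W+2>v+2$, so the gap is at least $1$. \eop

\begin{thebibliography}{99}
\bibitem{BH} U. Boker and G. Hefetz. On the comparison of discounted-sum automata with multiple discount factors. arXiv:2301.04086, 2023.
\bibitem{BHO} U. Boker, T. A. Henzinger and J. Otop. The target discounted-sum problem. \textit{Proc. LICS}, 2015. Revised version: arXiv:2511.22979.
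\bibitem{DKQR} F. Delgrange, J.-P. Katoen, T. Quatmann and M. Randour. Simple strategies in multi-objective MDPs. arXiv:1910.11024, 2019.
\bibitem{DP} F. Dufour and T. Prieto-Rumeau. Absorbing Markov decision processes: geometric properties and sufficiency of finite mixtures of deterministic policies. arXiv:2512.17511, 2025.
\bibitem{F} E. A. Feinberg. Constrained discounted Markov decision processes and Hamiltonian cycles. \textit{Math. Oper. Res.} 25 (2000), 130--140.
\bibitem{FS} E. A. Feinberg and A. Shwartz. Constrained discounted dynamic programming. \textit{Math. Oper. Res.} 21 (1996), 922--945.
\bibitem{GS} S. Ginsburg and E. H. Spanier. Semigroups, Presburger formulas, and languages. \textit{Pacific J. Math.} 16 (1966), 285--296.
\bibitem{JK} S. Jaax and S. Kiefer. On affine reachability problems. arXiv:1905.05114, 2019.
\bibitem{Kob} N. Koblitz. \textit{$p$-adic Numbers, $p$-adic Analysis, and Zeta-Functions}, 2nd ed. Springer, 1984.
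\bibitem{Mat} Yu. V. Matiyasevich. \textit{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{Min} M. L. Minsky. \textit{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{PZ24} A. Piunovskiy and Y. Zhang. Extreme occupation measures in Markov decision processes with a cemetery. arXiv:2307.03158, 2023.
\bibitem{PZ} A. Piunovskiy and Y. Zhang. Primal-dual programs for the constrained optimal impulse control: discounted model. arXiv:2504.18387, 2025.
\bibitem{QSDL} T. Quartz, I. O. Shevchenko, H. De Sterck and J. Liu. Mortality is undecidable for $2\times2$ integer matrices. arXiv:2611.06562, 2026.
\end{thebibliography}

\end{document}
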